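# Stability radius of a solution of the multicriteria median location problem: formula and complexity in Hölder norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emelichev, Karelkina and Nikulin determined when a Pareto or lexicographic optimum of the multicriteria median problem survives all sufficiently small independent perturbations of the costs. We determine exactly how large these perturbations may be. They are measured by nested Hölder norms: $l_\alpha$ over facilities, then $l_\beta$ over clients, then $l_\gamma$ over criteria. For fixed rational or infinite exponents and explicitly listed feasible solutions, we also settle the complexity of computing this stability radius to a prescribed number of digits. The task is polynomial if $\beta=\infty$, or if $\beta=1$ and $\alpha\in\{1,\infty\}$. In every other case it is NP-hard, already with one criterion, two feasible solutions and at most four sites. In the same setting, a fully polynomial approximation scheme always exists.

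**Keywords:** median problem, multicriteria problem, Pareto optimum, lexicographic optimum, stability radius, Hölder norm, NP-hardness, approximation scheme.

## 1. Introduction

The service costs in a location model are usually estimates. One therefore wants to know whether a chosen set of facilities stays optimal under small errors and, if it does, how large an error it tolerates. The second quantity is called the stability radius.

For the multicriteria median problem, the first question was answered by Emelichev, Karelkina and Nikulin [1], under both the Pareto and the lexicographic principle. Qualitative results were later obtained for five types of stability of minimin problems [2] and for broad classes of regular criteria [3]. These conditions decide whether a radius is positive, but do not give its value.

For linear objectives the radius is well understood [4, 5]. In the scalar 0–1 case it is a minimum of explicit ratios, one for each competing solution, in every $l_p$ norm (see [6, Lemma 2.2] for a recent account). Chakravarti and Wagelmans [7] showed that the Chebyshev radius of a min-sum or min-max problem is computable in polynomial time whenever the problem itself is. For multicriteria investment problems with nonlinear criteria, lower and upper bounds on stability radii are given in [8, 9]. The use of three different Hölder norms on a three-index matrix comes from that literature. We know of no earlier formula or complexity classification for the radius in the general median model of [1].

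The difficulty in this model is that clients change facilities as the costs vary. A facility shared by two solutions can hold their costs equal over a whole range of perturbations. The present paper gives three results.

- Theorem 1 gives the radius for all exponents and both optimality principles. The two theorems of [1] follow by asking when it vanishes.
- Theorem 2 classifies all fixed rational or infinite exponents as polynomial or NP-hard, for listed feasible solutions. For the ordinary $l_p$ norm, the polynomial cases are $p=1$ and $p=\infty$. For rational $1<p<\infty$, hardness occurs already when two medians are placed among three sites.
- Theorem 3 gives a fully polynomial approximation scheme in the setting of Theorem 2.

The main tool is a family of test matrices that does not depend on the competing solution. It plays the role of the classical worst-case scenario for linear problems with interval costs. General two-stage problems have no such simple scenario [10]. In the Chebyshev norm one test matrix decides each perturbation level, so the radius can be found without listing the feasible solutions (Corollaries 2 and 3).

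## 2. Basic definitions and notations

Write $N_m=\{1,\dots,m\}$, $N_0=\emptyset$ and $[z]^+=\max\{z,0\}$. There are $m$ sites, $n$ clients and $s$ criteria, with costs $A=(a_{ijk})\in\mathbf R^{m\times n\times s}$. The vector $(a_{ijk})_{i\in N_m}$ is called column $(j,k)$. The feasible solutions form a family $T$ of nonempty subsets of $N_m$, and the criteria to be minimized are
$$f_k(t,A)=\sum_{j\in N_n}\min_{i\in t}a_{ijk},\qquad k\in N_s .$$

Fix $t^0\in T$ and put $D_k(t,B)=f_k(t^0,B)-f_k(t,B)$. Let $G_r=N_s\setminus\{r\}$ for the Pareto principle and $G_r=N_{r-1}$ for the lexicographic principle. In either case, $t^0$ fails to be optimal for a matrix $B$ exactly when
$$\exists t\in T\ \ \exists r\in N_s\quad \big(D_r(t,B)>0\ \ \&\ \ \forall k\in G_r\ \ D_k(t,B)\ge0\big). \tag{1}$$

For $\alpha,\beta,\gamma\in[1,\infty]$, the norm of a perturbing matrix $A'$ is
$$\|A'\|=\Big\|\Big(\big\|\big(\|(a'_{ijk})_{i\in N_m}\|_\alpha\big)_{j\in N_n}\big\|_\beta\Big)_{k\in N_s}\Big\|_\gamma .$$
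The choice $\alpha=\beta=\gamma=\infty$ is the Chebyshev norm used in [1]. Throughout, $\kappa=2^{1/\alpha-1}\in[1/2,1]$.

**Definition 1.** The stability radius of a solution $t^0$ that is optimal for $A$ is
$$\rho=\inf\{\|A'\|:\ t^0\text{ is not optimal for }A+A'\}.$$

Thus $t^0$ is stable in the sense of [1] if and only if $\rho>0$.

Call $t\in T$ a *rival* if $t\not\subseteq t^0$. Only a rival can occur in (1). Without rivals $\rho=\infty$, so we assume that one exists. Adding a constant to a column changes no $D_k$, so we also assume the normalization
$$\min_{i\in t^0}a_{ijk}=0\quad\text{for all } j,k. \tag{2}$$
In particular, $f_k(t^0,A)=0$.

For a rival $t$ and a number $x\ge0$, put
$$v_{jk}=\min_{i\in t\setminus t^0}a_{ijk},\qquad w_{jk}=\min_{i\in t\cap t^0}a_{ijk}\in[0,\infty],$$
$$g_{jk}(x)=\max\big\{x-v_{jk},\ \min\{0,x-w_{jk}\}\big\},$$
$$\varphi_{jk}(x)=\min_{0\le\lambda\le x}\big\|\big(x-\lambda,\ ([\lambda-a_{ijk}]^+)_{i\in t^0}\big)\big\|_\alpha . \tag{3}$$
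Here $\min\emptyset=\infty$ and $\varphi_{jk}(\infty)=\infty$. The quantities $v,w,g$ depend on $t$, whereas $\varphi$ does not. Indices that are fixed in an argument are omitted.

**Definition 2.** For $X=(x_{jk})\in\mathbf R_+^{n\times s}$, the test matrix $A[X]$ has entries $\max\{a_{ijk},x_{jk}\}$ for $i\in t^0$ and $a_{ijk}$ for $i\notin t^0$.

In a column of $A[X]$, the minimum over $t^0$ is $x_{jk}$, and the minimum over $t$ is $\min\{v_{jk},\max\{w_{jk},x_{jk}\}\}$. Hence
$$D_k(t,A[X])=\sum_{j\in N_n}g_{jk}(x_{jk}). \tag{4}$$

Finally, for a rival $t$ and a vector $x\in\mathbf R^n_+$, define
$$H_k(x)=\max_{l\in N_n}\Big(x_l-v_{lk}+\sum_{j\ne l}g_{jk}(x_j)\Big), \tag{5}$$
$$\sigma_k(t)=\min\big\{\|(\varphi_{jk}(x_j))_{j}\|_\beta:\ x\in\mathbf R^n_+,\ H_k(x)\ge0\big\},$$
$$\pi_k(t)=\min\big\{\sigma_k(t),\ \|(\varphi_{jk}(w_{jk}))_{j}\|_\beta\big\},$$
$$S_k(t)=\Big[f_k(t,A)+\min_{j\in N_n}[v_{jk}-w_{jk}]^+\Big]^+ .$$
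We shall see that $\sigma_k(t)$ is the perturbation level needed to make $t$ strictly better than $t^0$ in criterion $k$. The level needed to make it at least as good is $\pi_k(t)$.

## 3. Properties

**Property 1.** *We have $\varphi(0)=0$ and*
$$\kappa(x'-x)\le\varphi(x')-\varphi(x)\le x'-x\qquad(0\le x\le x').$$
*Moreover, $\varphi(x)=\kappa x$ if $\alpha\in\{1,\infty\}$, or if at most one $i\in t^0$ has $a_i<x/2$.*

**Proof.** The norm in (3) is jointly convex in $(\lambda,x)$, so $\varphi$ is convex. By (2), the vector in (3) has $x-\lambda$ and $\lambda$ among its coordinates, which gives $\varphi(x)\ge\kappa x$. Taking $\lambda=0$ gives $\varphi(x)\le x$. A convex function on $[0,\infty)$ with these bounds has all its difference quotients in $[\kappa,1]$. For $\alpha=1$ the bounds coincide. In the other two equality cases, take $\lambda=x/2$. ∎

In particular, $\varphi$ is an increasing bijection of $[0,\infty)$. The next property links perturbations to test matrices.

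**Property 2.** *Let $t$ be a rival, let $a$ be a column of $A$, and for $b\in\mathbf R^m$ put*
$$d(b)=\min_{i\in t^0}(a_i+b_i)-\min_{i\in t}(a_i+b_i).$$
*Then $\max\{d(b):\|b\|_\alpha\le\varphi(x)\}=g(x)$ for every $x\ge0$.*

**Proof.** Put $z_i=x$ for $i\in t\setminus t^0$ and $z_i=\min\{x,a_i\}$ for $i\in t\cap t^0$. Then $g(x)=\max_{i\in t}(z_i-a_i)$.

*Upper bound.* Let $\|b\|_\alpha\le\varphi(x)$ and $\nu=\min_{l\in t^0}(a_l+b_l)$. Let $i$ minimize $a_i+b_i$ over $t$, and put $z=\nu-b_i$. Then $d(b)=z-a_i$, and $z\le a_i$ if $i\in t^0$. It remains to show that $z\le x$, and we may assume $z>0$.

Let $\lambda$ be the point of $[0,z]$ nearest to $\nu$. Then $z-\lambda\le|z-\nu|=|b_i|$. For $l\in t^0$ we have $[\lambda-a_l]^+\le|b_l|$, because either $\lambda=0\le a_l$ or $\lambda\le\nu\le a_l+b_l$. If $i\in t^0$, then $[\lambda-a_i]^+=0$, so the coordinate $b_i$ is needed only once in these estimates. Therefore $\varphi(z)\le\|b\|_\alpha\le\varphi(x)$, and $z\le x$.

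*Attainment.* Choose $i\in t$ with $z_i-a_i=g(x)$, and let $\lambda$ attain $\varphi(z_i)$ in (3). Put $b_i=\lambda-z_i$, put $b_l=[\lambda-a_l]^+$ for $l\in t^0\setminus\{i\}$, and set the other coordinates to zero. Then $\|b\|_\alpha\le\varphi(z_i)\le\varphi(x)$.

Every $l\in t^0$ satisfies $a_l+b_l\ge\lambda$. For $l=i$ this follows from $z_i\le a_i$. Hence $d(b)\ge\lambda-(a_i+b_i)=g(x)$. ∎

**Property 3.** *Fix a rival $t$ and a criterion $k$.*

*(i) $H$ is nondecreasing in each coordinate, and $H(x+\delta\mathbf 1)\ge H(x)+\delta$ for $\delta\ge0$.*

*(ii) The infimum of $\|(\varphi_j(x_j))_j\|_\beta$ over $x\ge0$ with $\sum_jg_j(x_j)>0$ is $\sigma$. Its minimum over $x\ge0$ with $\sum_jg_j(x_j)\ge0$ is $\pi$.*

*(iii) $\min\{\sum_jx_j:\ x\ge0,\ H(x)\ge0\}=S$. Consequently $S/(2n)\le\sigma\le S$.*

**Proof.** Part (i) is immediate from (5).

For (ii), note that $H(x)\le\sum_jg_j(x_j)$, with equality if $g_l(x_l)=x_l-v_l$ for some $l$. If there is no such $l$, then $g_j(x_j)=\min\{0,x_j-w_j\}$ for all $j$. Thus the sum is positive exactly when $H(x)>0$. It is nonnegative exactly when $H(x)\ge0$ or $x_j\ge w_j$ for all $j$. Now apply (i) and the continuity of $\varphi_j$.

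For (iii), we have $g_j(x_j)\le x_j-\min\{v_j,w_j\}$, with equality at $x_j=0$. So the $l$-th expression in (5) is at most
$$\sum_jx_j-f_k(t,A)-[v_l-w_l]^+,$$
with equality when $x_j=0$ for all $j\ne l$. This gives the minimum. The bounds on $\sigma$ follow from $x_j/2\le\varphi_j(x_j)\le x_j$ and $\|\cdot\|_1/n\le\|\cdot\|_\beta\le\|\cdot\|_1$. ∎

**Property 4.** *For fixed rational or infinite $\alpha$ and rational data, values of $\varphi$ and $\varphi^{-1}$ can be computed within $2^{-q}$ in time polynomial in $q$ and the input length.*

**Proof.** By Property 1 we may assume $1<\alpha<\infty$. The $\alpha$-th power of the norm in (3) is convex and continuously differentiable in $\lambda$, with derivative bounded by $\alpha(m+1)x^{\alpha-1}$. Bisect according to the sign of the derivative, and stop when either the interval or the derivative is sufficiently small. By convexity, both stopping rules give an almost minimal value. Polynomially many steps and digits suffice, since $|u^{1/\alpha}-u'^{1/\alpha}|\le|u-u'|^{1/\alpha}$ for $u,u'\ge0$. The inverse is found by another bisection, using the slope bounds of Property 1. ∎

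## 4. The stability radius and its complexity

**Theorem 1.** *For all $\alpha,\beta,\gamma\in[1,\infty]$ and either optimality principle, under normalization (2),*
$$\rho=\inf\Big\{\big\|\big(\|(\varphi_{jk}(x_{jk}))_j\|_\beta\big)_k\big\|_\gamma:\ X\in\mathbf R_+^{n\times s},\ t^0\text{ is not optimal for }A[X]\Big\}, \tag{6}$$
*and*
$$\rho=\min_{t\in T,\ t\not\subseteq t^0}\ \min_{r\in N_s}\ \big\|\big(\sigma_r(t),\ (\pi_k(t))_{k\in G_r}\big)\big\|_\gamma . \tag{7}$$

**Proof.** Suppose that $t$ and $r$ satisfy (1) for $A+A'$. Choose $x_{jk}$ so that $\varphi_{jk}(x_{jk})$ is the $l_\alpha$ norm of column $(j,k)$ of $A'$. By Property 2 and (4), $D_k(t,A[X])\ge D_k(t,A+A')$ for all $k$. Hence (1) holds for $A[X]$, and the norm in (6) equals $\|A'\|$.

Conversely, suppose that $t$ and $r$ satisfy (1) for $A[X]$. Build $A'$ from the maximizing columns given by Property 2 for this $t$. Then $D_k(t,A+A')=D_k(t,A[X])$ for all $k$, and $\|A'\|$ does not exceed the norm in (6). This proves (6).

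For fixed $t$ and $r$, condition (1) for $A[X]$ separates over the criteria. By (4), it requires $\sum_jg_{jr}(x_{jr})>0$ and $\sum_jg_{jk}(x_{jk})\ge0$ for $k\in G_r$. For the remaining criteria we may take $x_{jk}=0$. Property 3(ii) and the monotonicity of the $l_\gamma$ norm now give (7). ∎

For the algorithmic results, fix the optimality principle and the exponents, each rational or infinite. The problem RADIUS is as follows: given a rational matrix $A$, a list $T$, an optimal $t^0\in T$ and an integer $q$ in unary, compute $\rho$ within $2^{-q}$.

**Theorem 2.**

*(i) If $\beta=\infty$, or if $\beta=1$ and $\alpha\in\{1,\infty\}$, then RADIUS is solvable in polynomial time. If $\alpha,\beta,\gamma\in\{1,\infty\}$, then $\rho$ is rational and can be found exactly in polynomial time.*

*(ii) For all other $\alpha,\beta$, RADIUS is NP-hard, even with $s=1$, $|T|=2$ and $m\le4$. If $1<\beta<\infty$, it is also NP-hard when $s=1$ and $T$ consists of all two-element subsets of $N_3$.*

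**Proof of (i).** By (7) and Property 4, it suffices to compute each $\sigma_k(t)$.

If $\beta=1$ and $\alpha\in\{1,\infty\}$, Properties 1 and 3(iii) give
$$\sigma_k(t)=\kappa S_k(t). \tag{8}$$
If $\beta=\infty$ and $\alpha\in\{1,\infty\}$, Properties 1 and 3(ii) give
$$\sigma_k(t)=\kappa\inf\Big\{z\ge0:\ \sum_jg_{jk}(z)>0\Big\}. \tag{9}$$
The sum is piecewise linear, with breakpoints among the $v_{jk},w_{jk}$ and slopes in $\{0,\dots,n\}$. So (9) is evaluated exactly by sorting the breakpoints. This also proves the assertion about exact computation.

Now let $\beta=\infty$ and let $\alpha$ be arbitrary. Then $\sigma$ is the least $\varepsilon\in[0,S]$ at which
$$\widehat H(\varepsilon)=H\big(\varphi_1^{-1}(\varepsilon),\dots,\varphi_n^{-1}(\varepsilon)\big)$$
is nonnegative. Since $H$ is 1-Lipschitz in each coordinate, Property 4 lets us evaluate $\widehat H$ to any accuracy in polynomial time. Properties 1 and 3(i) give $\widehat H(\varepsilon+\delta)\ge\widehat H(\varepsilon)+\delta$. Hence $|\widehat H(\varepsilon)|\le\delta$ implies $|\varepsilon-\sigma|\le\delta$. Each bisection step therefore either determines the sign of $\widehat H$ or ends with the required accuracy.

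**Proof of (ii).** We reduce from the NP-complete problem SUBSET SUM [11]. Given positive integers $e_1,\dots,e_{n-1}$ and $E\le\sum_je_j$, it asks whether some subset of the $e_j$ sums to $E$. Put
$$\eta=\frac1{2\beta\sum_je_j},\qquad h_j=\eta e_j\ \ (j<n),\qquad h_n=-\eta E,$$
and let $Y_j=\{0,h_j\}$ for $j<n$ and $Y_n=\{h_n\}$. Note that $\eta\le|h_j|\le1/(2\beta)$.

We construct a scalar instance with $T=\{t^0,t\}$, $1\in t^0$ and $t=\{2,3\}$. Its entries are nonnegative real numbers, its first row is zero, and $v_n=w_n\ge1$. Then $t^0$ is optimal. Also $g_n(x_n)=x_n-v_n$, so $H(x)=\sum_jg_j(x_j)$ and
$$\rho^\beta=\min\Big\{\sum_j\varphi_j(x_j)^\beta:\ x\ge0,\ \sum_jg_j(x_j)\ge0\Big\}. \tag{10}$$

The aim is to make each client $j<n$ indifferent, at a common price $\mu$, between the gains $0$ and $h_j$. Precisely, we find numbers $\Lambda_j\ge0$ and constants $\mu,K>0$, the constants depending only on $\alpha$ and $\beta$, such that the functions $\Phi_j=\varphi_j^\beta-\mu g_j$ satisfy:

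(a) $\Phi_j(x)\ge\Lambda_j+K\eta\,\min\{\eta,\operatorname{dist}(g_j(x),Y_j)\}^2$ for all $x\ge0$;

(b) for each $y\in Y_j$ there is $x\ge0$ with $g_j(x)=y$ and $\Phi_j(x)=\Lambda_j$.

We use the following elementary fact. Suppose a convex function is smooth near an interior critical point and has a positive definite Hessian there. Then, at distance $u$ from that point, it exceeds its minimum by at least $K_1\min\{1,u\}^2$ for some $K_1>0$. Near the point this is Taylor's formula, and convexity extends it along rays.

*Case 1: $1<\beta<\infty$.* Take $m=3$, $t^0=\{1,2\}$ and columns $(0,w_j,v_j)$, where
$$v_j=1-h_j\ \ (j\le n),\qquad w_j=(1-\beta h_j)^{1/\beta}\ \ (j<n),\qquad w_n=v_n .$$
Put $\mu=\beta\kappa^\beta$ and $\Lambda_j=\kappa^\beta(1-\beta h_j)$. All $w_j$ are at least $1/2$. By Property 1, $\varphi_j(x)\ge\kappa x$, with equality for $x\le1$.

If $g_j(x)=x-v_j$, then $g_j(x)-h_j=x-1$, and
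$$\kappa^{-\beta}\big(\Phi_j(x)-\Lambda_j\big)\ge x^\beta-1-\beta(x-1)\ge K_1\min\{1,|g_j(x)-h_j|\}^2 .$$
Otherwise $j<n$ and $y=g_j(x)=\min\{0,x-w_j\}$, so $x\ge w_j+y\ge0$. Convexity gives
$$\kappa^{-\beta}\big(\Phi_j(x)-\Lambda_j\big)\ge(w_j+y)^\beta-w_j^\beta-\beta y\ge\beta(1-w_j^{\beta-1})|y|\ge\beta(\beta-1)h_j|y| .$$
The last step uses $(1-\beta h_j)^{(\beta-1)/\beta}\le1-(\beta-1)h_j$. Since $\eta\le1$ and $h_j\ge\eta$ for $j<n$, these estimates prove (a).

For (b), the point $x=1$ gives $g_j=h_j$ and $\Phi_j=\Lambda_j$. For $j<n$, the point $x=w_j\le1$ gives $g_j\ge0$ and $\Phi_j=\Lambda_j-\mu g_j$. By (a), $g_j=0$ there.

*Case 2: $\beta=1$ and $1<\alpha<\infty$.* On the cone $0\le\lambda\le z$ consider the convex function
$$F(\lambda,z)=\|(z-\lambda,\ \lambda,\ [\lambda-1]^+)\|_\alpha,$$
and put $c(z)=\min_\lambda F(\lambda,z)$. Let $\xi=(2^{\alpha-1}+1)^{1/(\alpha-1)}$ and $z^*=2+\xi$. Then $\partial F/\partial\lambda=0$ at $(2,z^*)$. Let $c^*=F(2,z^*)=c(z^*)$, and let $\mu$ be the value of $\partial F/\partial z$ at this point.

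At a vector with positive coordinates, the Hessian of the $l_\alpha$ norm is positive semidefinite, and its kernel is spanned by that vector. Near $(2,z^*)$, the function $F$ is this norm composed with an injective affine map. All direction vectors of the image of this map have equal second and third coordinates, whereas $(\xi,2,1)$ does not. Thus the Hessian of $F$ at $(2,z^*)$ is positive definite. Applying the fact above to $F-\mu z$, we obtain
$$c(z)\ge c^*+\mu(z-z^*)+K_1\min\{1,|z-z^*|\}^2\qquad(z\ge0). \tag{11}$$
Taking $z=0$ gives $\mu z^*>c^*\ge\kappa z^*$. Hence $\mu>\kappa$, and the number $h^*=(c^*-\kappa)/\mu$ lies in $(0,z^*)$.

Take $m=4$ and $t^0=\{1,2,4\}$. For $j<n$ put $w_j=h_j/h^*$. The columns are
$$w_j\cdot(0,\ 1,\ z^*-h^*,\ 2)\quad(j<n),\qquad (0,\ z^*-h_n,\ z^*-h_n,\ 1)\quad(j=n).$$
Put $\Lambda_j=\kappa w_j$ for $j<n$ and $\Lambda_n=c^*-\mu h_n$.

Let $j<n$ and $x=w_jz$. Dropping the coordinate of site 4 in (3) gives $\varphi_j(x)\ge w_jc(z)$, with equality at $z=z^*$. If $g_j(x)=x-v_j$, then $g_j(x)=h_j+w_j(z-z^*)$, and (11) yields
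$$\Phi_j(x)-\Lambda_j\ge K_1w_j\min\{1,|z-z^*|\}^2=K_1w_j^{-1}\min\{w_j,|g_j(x)-h_j|\}^2 .$$
Otherwise $y=g_j(x)=\min\{0,x-w_j\}$, and
$$\Phi_j(x)-\Lambda_j\ge\kappa(w_j+y)-\mu y-\kappa w_j=(\mu-\kappa)|y| .$$
Since $\eta/h^*\le w_j\le1/h^*$, condition (a) follows. For (b), take $x=w_jz^*$ for the gain $h_j$. At $x=w_j$ we have $\varphi_j=\kappa w_j$ and $g_j\ge0$, so (a) forces $g_j=0$ and $\Phi_j=\Lambda_j$.

For $j=n$, dropping the coordinate of site 2 gives $\varphi_n(x)\ge c(x)$. Equality holds at $x=z^*$, because $z^*-h_n>2$. Also $g_n(x)=h_n+x-z^*$. So (11) gives (a), and $x=z^*$ gives (b).

*Completion of the reduction.* Let $\Lambda=\sum_j\Lambda_j$. If the SUBSET SUM instance has a solution, there are $y_j\in Y_j$ with $\sum_jy_j=0$. Then (b) and (10) give $\rho^\beta\le\Lambda$.

Suppose that it has no solution. Let $x$ be feasible in (10), and let $y_j$ be a point of $Y_j$ nearest to $g_j(x_j)$. Then $\sum_jy_j$ is a nonzero integer multiple of $\eta$. Hence either $\sum_jg_j(x_j)\ge\eta/2$, or $|g_j(x_j)-y_j|\ge\eta/(2n)$ for some $j$. Since $\sum_j\varphi_j^\beta=\sum_j\Phi_j+\mu\sum_jg_j$, condition (a) gives
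$$\rho^\beta\ge\Lambda+\min\{\mu\eta/2,\ K\eta^3/(4n^2)\}.$$

The entries are bounded by a constant, so $\rho\le S=O(n)$. Thus $\rho\le\Lambda^{1/\beta}$ in the first situation and $\rho\ge\Lambda^{1/\beta}+2^{-Q}$ in the second, where $Q$ is polynomial in the length of the SUBSET SUM instance.

The entries and $\Lambda^{1/\beta}$ can be computed to polynomially many digits in polynomial time. The radius is the distance from $A$ to a fixed set of matrices, so it is 1-Lipschitz in $A$. Round all entries down to a common binary grid, fine enough to change $A$ by less than $2^{-Q-3}$ in norm. This preserves nonnegativity, the zero row and $v_n=w_n\ge1$. Solving RADIUS for the rounded matrix with $q=Q+3$ then decides SUBSET SUM.

For the last assertion, take the rounded instance of Case 1 and let $S=S_1(t)$. Add the solution $t'=\{1,3\}$ and a client with column $(M,0,M)$, where $M>2(n+1)S$. The solution $t^0$ stays optimal. For the rival $t$, the new client has $g=0$ on $[0,M]$, while $\varphi>S$ beyond $M$. So $\sigma_1(t)$ is unchanged. Since $f_1(t',A)=M$, Property 3(iii) gives $\sigma_1(t')>S\ge\sigma_1(t)$. By (7), the radius is unchanged. ∎

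Adding a large constant to all entries puts them within a factor of two of each other and does not affect $\rho$. The hard instances may therefore be taken to have metric initial costs.

**Theorem 3.** *Fix rational or infinite exponents and either optimality principle. Given a rational $A$, a list $T$, an optimal $t^0$ and a rational $\theta\in(0,1)$, one can compute a number in $[\rho,(1+\theta)\rho]$ in time polynomial in the input length and $1/\theta$.*

**Proof.** Formula (7) is monotone and positively homogeneous in the numbers $\sigma_k(t)$ and $\varphi_{jk}(w_{jk})$. After replacing $\theta$ by a constant fraction of it, it suffices to approximate each finite one from above with relative error $\theta$. For $\varphi(w)$, use Property 4 and $w/2\le\varphi(w)\le w$.

Fix $t$ and $k$. If $S=0$, then $\sigma=0$, so let $S>0$. If $\beta=\infty$, use the proof of Theorem 2(i) and the bound $\sigma\ge S/(2n)$.

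For $\beta<\infty$ we use rounding and dynamic programming, as in the knapsack scheme of Ibarra and Kim [12]. Put
$$\tau=\frac{\theta S}{6n^2},\qquad U=\Big\lceil\frac{12n^2}{\theta}\Big\rceil,\qquad\Gamma=\{0,\tau,\dots,U\tau\}.$$
For each $j$ and each $z\in\Gamma$, use Property 4 to compute an integer $W_j(z)$ with
$$(\varphi_j(z)/\tau)^\beta\le W_j(z)\le(\varphi_j(z)/\tau)^\beta+2 .$$
Let $W^*$ be the least value of $\sum_jW_j(x_j)$ over $x\in\Gamma^n$ with $H(x)\ge0$.

All these sums are integers between $0$ and $n(U^\beta+2)$. Each of the $n$ expressions in (5) is a sum of rational terms, one for each client. For each expression, process the clients in order and store the largest partial sum for every total weight. This finds $W^*$ exactly in polynomial time.

The lower bound on the weights gives $\sigma\le\tau(W^*)^{1/\beta}$. Conversely, a vector attaining $\sigma$ has $x_j\le2\sigma\le2S\le U\tau$. Round its coordinates up to $\Gamma$. This preserves $H\ge0$ and increases each $\varphi_j(x_j)$ by at most $\tau$. Therefore
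$$\tau(W^*)^{1/\beta}\le\sigma+n\tau+(2n)^{1/\beta}\tau\le\sigma+\frac{\theta S}{2n}\le(1+\theta)\sigma .\qquad∎$$

## 5. Corollaries

We first recover the two theorems of [1]. Let $N_{jk}(t)$ be the set of sites minimizing $a_{ijk}$ over $i\in t$.

**Corollary 1 [1].** *An optimal solution $t^0$ is stable if and only if the following holds. Whenever $r\in N_s$ and $t\in T$ satisfy $f_k(t,A)=f_k(t^0,A)$ for all $k\in G_r\cup\{r\}$, we have $N_{jr}(t)\subseteq N_{jr}(t^0)$ for all $j$.*

**Proof.** By Property 3, $\sigma_r(t)=0$ means $S_r(t)=0$, and $\pi_k(t)=0$ means $f_k(t,A)\le0$. Since $t^0$ is optimal, (7) shows that $\rho=0$ exactly when some rival $t$ and some $r$ satisfy $f_k(t,A)=0$ on $G_r\cup\{r\}$ and $v_{jr}\le w_{jr}$ for some $j$.

Let $f_r(t,A)=0$. If $v_{jr}>w_{jr}$ for all $j$, or if $t\subseteq t^0$, then the nonnegative numbers $w_{jr}$ sum to zero, and all the inclusions hold. If $v_{jr}\le w_{jr}$, then $N_{jr}(t)$ contains a site outside $t^0$. ∎

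**Corollary 2.** *Let $\beta=\gamma=\infty$, $\varepsilon\ge0$ and $x_{jk}=\varphi_{jk}^{-1}(\varepsilon)$. Then $t^0$ is optimal for all $A+A'$ with $\|A'\|\le\varepsilon$ if and only if it is optimal for the single matrix $A[X]$. In the Chebyshev norm, $x_{jk}=2\varepsilon$.*

**Proof.** By Property 2 and (4), for each rival $t$ the maximum of $D_k(t,A+A')$ over this ball is $D_k(t,A[X])$. One perturbation attains these maxima for all $k$ simultaneously. Apply (1). ∎

Suppose now that $T$ is accessible only through an *optimality test*, which tells whether $t^0$ is optimal for a given rational matrix. For $s=1$, this is one call to a solver of the median problem on $T$ with arbitrary costs. The next statement is a median counterpart of the result of [7].

**Corollary 3.** *Let $A$ be an integer matrix, let $R=2+\max|a_{ijk}|$, and let $\alpha$ be fixed and rational or infinite. With polynomial additional work, $\rho$ can be found*

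*(i) exactly with $O(\log(nR))$ tests, if $\alpha\in\{1,\infty\}$ and $\beta=\gamma=\infty$;*

*(ii) within $2^{-q}$ with $O(q+\log R)$ tests, if $\beta=\gamma=\infty$;*

*(iii) exactly with $O(n\log(nR))$ tests, if $s=1$, $\beta=1$ and $\alpha\in\{1,\infty\}$.*

**Proof.** By (4), non-optimality of $t^0$ for $A[X]$ persists when $X$ increases. It holds when all $x_{jk}\ge R$.

(i) By (7) and (9), $\rho/\kappa$ is a fraction in $[0,R]$ with denominator at most $n$. Bisection with constant matrices $X$, down to an interval shorter than $1/n^2$, identifies it.

(ii) For a trial value $\varepsilon\in[0,R]$, compute a rational $X$ with $\varphi_{jk}^{-1}(\varepsilon)\le x_{jk}\le\varphi_{jk}^{-1}(\varepsilon)+\delta$. By Property 1 and Corollary 2, the test on $A[X]$ certifies either $\rho\ge\varepsilon$ or $\rho\le\varepsilon+\delta$. Bisect with $\delta=2^{-q-2}$.

(iii) By (8), $\rho/\kappa=\min_tS_1(t)$ is an integer in $[0,nR]$. Let $z>0$ be half an odd integer. By (6) and the proof of Property 3(iii), $z>\rho/\kappa$ exactly when $t^0$ is not optimal for some $A[X]$ in which $X$ has one entry $z$ and all others zero. Each bisection step therefore takes $n$ tests. ∎

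For $s=1$, these are all the polynomial cases of Theorem 2. In the remaining cases, optimality tests cannot solve RADIUS in polynomial time unless P = NP, since the test is trivial when $|T|=2$.

## 6. Examples

In all three examples $m=3$ and $t^0=\{1,2\}$.

**Example 1.** Consider Example 7 of [1]. Here $T$ consists of all pairs of sites, and the normalized columns are $(0,0,1)$ and $(0,1,1)$. Both rivals have $v_1=v_2=1$, so $H(x)\ge0$ requires $\max\{x_1,x_2\}\ge1$. The vector $(0,1)$ is feasible, and $\varphi_2(1)=\kappa$. Thus the solution $t^0$, shown to be stable in [1], has radius $2^{1/\alpha-1}$ for every $\beta$.

The next example shows the nonconvexity behind Theorem 2(ii).

**Example 2.** Let $s=1$ and $T=\{t^0,\{2,3\}\}$, with columns $(0,6,6)$ and $(10,0,2)$. Then $H(x)=x_1-6+[x_2-2]^+$. So $x$ is feasible exactly when $x_1\ge6$ or $x_1+x_2\ge8$, and
$$\rho=\kappa\min\{6,\ 4\cdot2^{1/\beta}\}.$$
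For $\beta=1$, the cheapest perturbation leaves the second client at the shared site. For $\beta=2$, it moves that client to site 3 in the rival solution.

The last example shows why (7) needs both $\sigma$ and $\pi$.

**Example 3.** Keep this $T$, and let $n=1$ and $s=2$. Take the column $(0,1,5)$ for the first criterion and $(0,4,2)$ for the second. In the Chebyshev norm, $\sigma_1=5/2$, $\pi_1=1/2$ and $\sigma_2=\pi_2=1$. The lexicographic radius is
$$\min\{5/2,\ \max\{1,1/2\}\}=1.$$
It is determined by the second criterion, although $t^0$ is the unique minimizer of the first.

## 7. Conclusions

The stability criteria of [1] describe when the radius (7) is positive. Formula (7) gives its value under independent cost perturbations, for both optimality principles and all Hölder norms nested in the order facilities, clients, criteria.

For fixed rational or infinite exponents and listed feasible solutions, the complexity of computing the radius depends only on the first two norms. The hard cases are hard already with a single rival, which cannot happen for a linear 0–1 objective, and all of them admit a fully polynomial approximation scheme. Dependent perturbations, such as changes of the edge lengths of an underlying network, are not covered by these results.
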